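# Optimal borrowing of information via thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependent nonparametric priors are used in the expectation that each sample will benefit from the others. We determine the size of this benefit for the thinned dependent Dirichlet process, in which each group skips a random subset of the sticks of a common Dirichlet process. Skipped sticks turn out to act as switches for whole blocks of later atoms. The process therefore behaves like a nonparametric factor model, although it has no factors, loadings or rank, and its marginals are exactly Dirichlet processes. With sparse thinning and a suitable base measure, the posterior of the associated Gaussian mixture adapts to the principal components of the group densities. For $G$ samples of size $n$ from $\beta$-smooth densities spanning $r$ dimensions, its squared Hellinger error is, up to logarithms, the minimax rate: the smaller of $\{r/(Gn)\}^{2\beta/(2\beta+1)}+r/n$ and the no-pooling rate $n^{-2\beta/(2\beta+1)}$. This holds for every $r$ if $\beta\ge 3/2$, and for every $\beta$ if $r$ is bounded. In contrast, the posterior of a hierarchical Dirichlet process mixture cannot improve on the no-pooling rate by more than a logarithmic factor, whatever the hyperprior and the number of groups, even when there are only two distinct true densities.

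## 1 Introduction

Since MacEachern (2000) proposed the dependent Dirichlet process (DDP), many priors have been designed for samples from related populations; see Quintana et al. (2022) for a survey. They include the hierarchical Dirichlet process (HDP, Teh et al., 2006), the additive models of Müller et al. (2004) and Lijoi et al. (2014), and the common atoms model of Denti et al. (2023). A recent addition is the thinned-DDP of D'Angelo, Nipoti and Ongaro (2025), which is related to the local Dirichlet process of Chung and Dunson (2011). It starts from the independent variables $v_j\sim\mathrm{Beta}(1,\alpha)$ and $\theta_j\sim P_0$ that define a Dirichlet process (DP) in the construction of Sethuraman (1994). Given binary sequences $\ell_g=(\ell_{j,g})_{j\ge1}$ with infinitely many ones, it sets

$$
p_g=\sum_{j\ge1}\Big[v_j\ell_{j,g}\prod_{i<j}(1-v_i\ell_{i,g})\Big]\delta_{\theta_j},\qquad g=1,\dots,G. \tag{1}
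$$

Every $p_g$ is a DP with parameters $(\alpha,P_0)$. In the simulations of D'Angelo et al. (2025), the resulting mixtures estimate ten related densities more accurately than separate analyses and than the HDP.

Theory on gains of this kind is limited. Nguyen (2016) shows that the HDP can accelerate learning in a small group when the true base measure has finite support. Catalano et al. (2022) obtain contraction rates for HDP mixtures with a fixed number of groups. Outside Bayesian nonparametrics, related densities are commonly described through a few principal components (Kneip and Utikal, 2001). Minimax rates under such low-rank structure have been found by Chhor et al. (2024) for bivariate densities and by Fan et al. (2026) for demixing. Their estimators are built around the factorization, as is the latent factor prior of Beraha and Griffin (2023).

We show that the thinned-DDP exploits low-rank structure without being told about it. Theorem 1 is an oracle inequality for its posterior in terms of the principal component eigenvalues of the true densities. It holds for any number of groups and any sample sizes, and gives minimax rates adaptively in the rank and the smoothness. The reason is specific to (1): keeping a stick rescales all the later weights. A few binary decisions thus control a whole block of atoms, whose shape is learned from all the samples together. Theorem 2 shows that the HDP has no comparable mechanism. With two distinct true densities and polynomially many groups, the thinned-DDP posterior contracts at a nearly parametric rate, while the HDP posterior is no faster, up to logarithms, than a single-sample analysis. To our knowledge, these are the first minimax rate for a DDP with a growing number of groups and the first lower bound for the HDP that is uniform over hyperpriors.

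Section 2 describes the model and the assumptions. Section 3 identifies a class of admixtures that thinning reproduces at low prior cost. Section 4 gives the contraction rate and shows that it is optimal, and Section 5 treats the HDP. All proofs are in the Supplementary Material.

## 2 Thinned-DDP mixture models

Let $\phi_\theta$ be the Gaussian density with mean and standard deviation $\theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty)$, and write $\phi*p=\int\phi_\theta\,p(d\theta)$. The model is

$$
y_{i,g}\mid f_{1:G}\overset{\text{ind}}{\sim}f_g,\qquad f_g=\phi*p_g,\qquad i=1,\dots,n_g,\quad g=1,\dots,G, \tag{2}
$$

with $p_{1:G}$ as in (1) and $n_g\ge1$. We denote the prior by $\Pi$ and put $N=n_1+\dots+n_G$ and $L=\log N$. The base measure is assumed throughout to satisfy the following condition for some $\kappa\ge0$.

**(B)** For every $s>0$ there is $C$ such that the density of $P_0$ is at least $\exp\{-C\sigma^{-\kappa}(1+\mu^2+\log^2\sigma)\}$ when $\sigma\le s$. Moreover, $\int(1+\mu^2/\sigma^2)(1+\log^2\sigma)\,dP_0<\infty$.

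Independent normal distributions for $\mu$ and $\log\sigma$ give $\kappa=0$. The conjugate normal-inverse gamma distribution gives $\kappa=2$.

### 2.1 Priors for the thinning sequences

The sequences $\ell_1,\dots,\ell_G$ are independent of each other and of $(v_j,\theta_j)_{j\ge1}$. We consider two conditions on each of them, with a fixed constant $C_0$.

**(T1)** Every binary string of length at most $N^2$ with $z$ zeros has probability at least $N^{-C_0(z+1)}$ of being an initial segment of $\ell_g$.

**(T2)** The number $Z_g$ of zeros among $\ell_{1,g},\dots,\ell_{N,g}$ satisfies $\mathbb E[(3/2)^{Z_g}]\le C_0$.

Our main example is *sparse Bernoulli thinning*, in which the $\ell_{j,g}$ are independent and

$$
\Pr(\ell_{j,g}=0)=(j+1)^{-2}. \tag{3}
$$

A string of length $T$ with $z$ zeros has probability at least $(T+1)^{-2z}/2$, and $\mathbb E[(3/2)^{Z_g}]\le\exp\{\sum_j(j+1)^{-2}/2\}$. Hence both conditions hold. This prior does not depend on $N$ or $G$. Its sequences are eventually equal to one, so it is eventually single-atom in the terminology of D'Angelo et al. (2025).

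In their applications, those authors take the $\ell_{j,g}$ to be conditionally independent $\mathrm{Bern}(\pi_g)$, with $\pi_g\sim\mathrm{Beta}(a,b)$. A string then has probability

$$
\frac{(a)_{T-z}(b)_z}{(a+b)_T}\ge e^{-b/a}(eT)^{-b}\Big(\frac{b}{a+b+T}\Big)^z,
$$

where $(a)_k$ is the ascending factorial. So (T1) holds for fixed $(a,b)$, and also for $a=N$. In the latter case (T2) holds too: the bound $\mathbb E[(1-\pi_g)^k]\le(b)_k/N^k$ gives $\mathbb E[(3/2)^{Z_g}]\le\mathbb E[e^{N(1-\pi_g)/2}]\le2^b$.

### 2.2 True densities and their principal components

The data are independent, with true densities $f^0_{1:G}$, and $\mathbb E_0$ denotes expectation under their law. With $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, the loss is

$$
d^2(f_{1:G},f^0_{1:G})=\frac1N\sum_{g=1}^Gn_g\,h^2(f_g,f_g^0).
$$

Fix $\beta>0$, $H>1$ and a finite Gaussian mixture density $\psi$. None of these is known to the prior. With $k=\lceil\beta\rceil-1$, let $\|u\|_\beta$ be the largest of $\|u\|_\infty,\dots,\|u^{(k)}\|_\infty$ and the Hölder constant of order $\beta-k$ of $u^{(k)}$. We assume that each $f_g^0$ belongs to

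$$
\mathcal F=\{\text{densities }\psi u:\ \|u\|_\beta\le H,\ u\ge1/H\}.
$$

This is the analogue on the real line of the usual class of smooth densities bounded away from zero.

No relation among the $f_g^0$ is imposed. Their similarity is measured by the eigenvalues $\lambda_1\ge\dots\ge\lambda_G$ of the matrix with entries $N^{-1}\sqrt{n_gn_{g'}}\int f^0_gf^0_{g'}/\psi$. The sum $\Lambda_r=\sum_{k>r}\lambda_k$ is the variation left unexplained by $r$ uncentered principal components. It vanishes exactly when the densities span at most $r$ dimensions, as when the groups form $r$ clusters or mix $r$ common densities in different proportions.

With $\gamma=\max\{1,3/(2\beta)\}$, our rate is $\varepsilon^2=\min(\varepsilon_{\rm pc}^2,\varepsilon_{\rm sep}^2)$, where

$$
\varepsilon_{\rm pc}^2=\min_{1\le r\le G}\Big\{\Lambda_r+\Big(\frac rN\Big)^{\frac{2\beta}{2\beta+1+\kappa}}+\frac{Gr^\gamma}{N}\Big\},\qquad
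\varepsilon_{\rm sep}^2=\Big(\frac GN\Big)^{\frac{2\beta}{2\beta+1}}+N^{-\frac{2\beta}{2\beta+1+\kappa}}. \tag{4}
$$

Positive constants $c,C$ may change from line to line and depend only on $(\beta,H,\psi,\alpha,P_0,C_0)$. Statements about the thinned-DDP hold for all $N$ above a threshold depending on the same quantities. The notation $a\lesssim b$ means $a\le CL^Cb$.

## 3 Admixtures via thinning

The prior cost of the truth is measured, as in Barron (1999), by

$$
\Gamma=\inf_B\Big\{-\log\Pi(B)+\sup_B\sum_{g=1}^G n_g\,\mathrm{KL}(f_g^0,f_g)\Big\},
$$

where $B$ ranges over events and KL is the Kullback–Leibler divergence. If every group must choose a weight for each of $m$ atoms, the cost is of order $Gm$. Effective borrowing requires a cost closer to $m+G$. The next definition describes structures for which thinning achieves this. Let $\bar\sigma\ge1$ bound the standard deviations of the components of $\psi$.

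**Definition 1.** A *nested dictionary* of size $(m,K)$ and resolution $\underline\sigma$ is a list of probability measures

$$
Q_k=\nu_k+\{1-\nu_k(\Theta)\}\delta_{\zeta_k},\qquad k=1,\dots,K,
$$

where $0=\nu_0\le\nu_1\le\dots\le\nu_K$ are finitely supported measures of mass at most one, and the increments $\nu_k-\nu_{k-1}$ have $m$ atoms in total. These atoms and the $\zeta_k$ must satisfy $|\mu|\le L$ and $\underline\sigma\le\sigma\le\bar\sigma$. We also require $m+K\le N^{3/2}$ and $N^{-2}\le\underline\sigma\le1$. An *admixture* of the dictionary is a vector of densities $f_g^*=\sum_kw_{g,k}\,\phi*Q_k$, with arbitrary probability vectors $w_g$.

**Proposition 1.** *Under (T1), every admixture $f^*_{1:G}$ of a nested dictionary satisfies*

$$
\Gamma\lesssim N\,d^2(f^*_{1:G},f^0_{1:G})+(m+K)\,\underline\sigma^{-\kappa}+GK. \tag{5}
$$

To see why, list the increments $\nu_k-\nu_{k-1}$ as consecutive blocks of sticks that every group keeps. After block $k$, insert a *gate*, that is, a short run of sticks that all carry the atom $\zeta_k$. By choosing which sticks of a gate to keep, a group can break off almost any fraction of its remaining mass. The fractions can be chosen so that the group obtains the measure

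$$
\sum_{k=1}^K\Big(\sum_{j\ge k}w_{g,j}\Big)(\nu_k-\nu_{k-1})+\sum_{k=1}^Kw_{g,k}\{1-\nu_k(\Theta)\}\delta_{\zeta_k}=\sum_{k=1}^Kw_{g,k}Q_k. \tag{6}
$$

The $m$ atoms are paid for once, and each group pays only for its gates.

Nestedness looks restrictive, since a gate cannot suppress one block without suppressing all the later ones. For smooth densities this is not an obstacle.

**Proposition 2.** *For all $f^0_1,\dots,f^0_G\in\mathcal F$, there is an admixture of a nested dictionary for which the right-hand side of (5) is $\lesssim N\varepsilon^2$.*

The fine details of a smooth density require many atoms but have small amplitude. Adding slowly increasing multiples of $\psi$ to their principal components makes these nested. The added mass is then subtracted from the coarse part of each density, which requires few atoms.

## 4 Posterior contraction

We can now state the main result.

**Theorem 1.** *Consider model (2) under (B), (T1) and (T2), for instance with the thinning prior (3). There is a constant $C$ such that, for all $G$, all $n_1,\dots,n_G$ and all $f^0_1,\dots,f_G^0\in\mathcal F$,*

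$$
\mathbb E_0\,\Pi\big(d^2(f_{1:G},f^0_{1:G})>(\log N)^C\varepsilon^2\ \big|\ y_{1:G}\big)\le\frac{C}{\log N}.
$$

The three terms of $\varepsilon^2_{\rm pc}$ are the error from retaining $r$ principal components, the cost of learning them from all $N$ observations, and the cost of learning the scores of each group. The posterior achieves their best balance, with no condition on eigenvalue gaps or on the identifiability of components.

Bernoulli thinning with fixed beta hyperparameters does not satisfy (T2). It nevertheless attains the same rate in two weaker senses.

**Corollary 1.** *Assume only (B) and (T1), and let $f_1^0,\dots,f^0_G\in\mathcal F$.*

*(i) Arrange the observations in any fixed order, and let $\hat f_{i,g}$ be the posterior mean of $f_g$ given the observations that precede $y_{i,g}$. Then $N^{-1}\sum_{i,g}\mathbb E_0\,\mathrm{KL}(f^0_g,\hat f_{i,g})\lesssim\varepsilon^2$.*

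*(ii) Let $\Pi_t(\cdot\mid y_{1:G})$ be the posterior obtained by raising the likelihood to a power $t\in(0,1)$. Then $\mathbb E_0\int d^2(f_{1:G},f^0_{1:G})\,d\Pi_t(\cdot\mid y_{1:G})\lesssim\varepsilon^2/\min(t,1-t)$.*

With $\kappa=2$, this covers the mixture model of D'Angelo et al. (2025) for any fixed choice of its hyperparameters.

### 4.1 Comparison with complete pooling and no pooling

Let $n_g=n$ for all $g$. Separate analyses have minimax squared error of order $n^{-2\beta/(2\beta+1)}$. Complete pooling gives $N^{-2\beta/(2\beta+1)}$ for identical densities and is inconsistent for well-separated ones. The following bound describes what is possible in between. It is a standard calculation, parallel to the lower bounds of Chhor et al. (2024) and Fan et al. (2026).

**Proposition 3.** *Let $n_g=n$ and $2\le r\le G$. Every estimator $\hat f_{1:G}$ satisfies*

$$
\sup\,\mathbb E_0\,d^2(\hat f_{1:G},f^0_{1:G})\ge c\,\min\Big\{\Big(\frac r{Gn}\Big)^{\frac{2\beta}{2\beta+1}}+\frac rn,\ \ n^{-\frac{2\beta}{2\beta+1}}\Big\},
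$$

*where the supremum is over all $f_1^0,\dots,f^0_G\in\mathcal F$ with $\Lambda_r=0$.*

For $\kappa=0$, Theorem 1 matches this bound up to logarithms for every $r$ if $\beta\ge3/2$. It matches it for every $\beta>0$ if $r$ is at most a power of $\log N$. For bounded rank, the error is that of complete pooling plus a parametric term $1/n$. For any $\kappa$, and so also under the conjugate base measure, the parametric term dominates once $G\ge n^{(1+\kappa)/(2\beta)}$.

## 5 Comparison with the hierarchical Dirichlet process

We now keep the sampling model (2) and replace (1) by

$$
p_g\mid p_0,\alpha_1,\dots,\alpha_G\overset{\text{ind}}{\sim}\mathrm{DP}(\alpha_g,p_0),\qquad g=1,\dots,G. \tag{7}
$$

The hyperprior on $(p_0,\alpha_1,\dots,\alpha_G)$ is arbitrary and may depend on $n$, $G$ and $\beta$. The HDP is the case in which $p_0$ is a DP and the $\alpha_g$ are equal. Take $\psi$ to be standard normal, and define

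$$
f^\pm(y)=\psi(y)\Big\{1\pm c_*\sum_{j\ge1}j^{-2}2^{-j\beta}\sin(2^jy)\Big\}.
$$

The series is an odd function with finite norm $\|\cdot\|_\beta$. Thus $f^+$ and $f^-$ belong to $\mathcal F$ for a small fixed $c_*>0$.

**Theorem 2.** *Let $G$ be even and $n_g=n$. Suppose that half of the groups have true density $f^+$ and half have $f^-$. Under (7), as $n\to\infty$,*

$$
\mathbb E_0\,\Pi\big(d^2(f_{1:G},f^0_{1:G})\le n^{-\frac{2\beta}{2\beta+1}}(\log n)^{-10}\ \big|\ y_{1:G}\big)\longrightarrow0,
$$

*uniformly over $G$ and over all hyperpriors.*

For these data $\Lambda_2=0$. If $G$ is a power of $n$ with exponent at least $(1+\kappa)/(2\beta)$, Theorem 1 gives the thinned-DDP a squared error of $1/n$ up to logarithms. The two priors are thus separated by a polynomial factor, for every smoothness level and at a fixed pair of densities.

The proof shows that no concentration parameter works. The base measure $p_0$ is far from one of the two populations. For a group from that population, a large $\alpha_g$ pulls the posterior towards $p_0$. A small $\alpha_g$ leaves the weights of the narrow kernels free to fluctuate separately, and $n$ observations cannot determine them.

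These results have some limits. The loss is an average over groups, and the logarithmic factors are not optimized. Theorem 2 concerns the posterior distribution, not its mean. We do not know whether Theorem 1 holds without (T2), or whether $\gamma$ can be replaced by one when $\beta<3/2$.

---

# Supplementary Material

In Sections A and B we set $\delta=N^{-5}$, and call a quantity *negligible* if it is $O(N^{-k})$ for every $k$. We use two elementary stability facts.

- Changing each of $T$ stick proportions by at most $\delta$ changes the vector formed by the $T$ weights and the remaining mass by at most $2T\delta$ in $\ell_1$. Indeed, this vector is the law of the first success in independent trials, and the trials can be coupled.
- If $|\mu-\mu'|\le\delta\sigma$ and $|\sigma-\sigma'|\le\delta\sigma$, then $\|\phi_\theta-\phi_{\theta'}\|_1\le C\delta$.

## A Proofs of the results in Section 3

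### A.1 Proof of Proposition 1

Let $J=\lceil\log_2(1/\delta)\rceil$. We prescribe $T=1+m+2JK\le N^2$ sticks: an initial stick, followed by block $k$ and gate $k$ for $k=1,\dots,K$. The target values $(v^*_j,\theta^*_j)$ for $j\ge2$ are as follows.

Block $k$ lists the atoms of $\nu_k-\nu_{k-1}$. An atom of mass $a$, preceded in this and earlier blocks by atoms of total mass $a'$, receives the proportion $v^*=a/(1-a')$. Gate $k$ has $2J$ sticks, all with atom $\zeta_k$, and with proportions $1-\exp(-2^i)$ for $-J\le i<J$.

Ignore the initial stick for the moment. Suppose that a group keeps all the blocks, and that gate $k$ removes a fraction $V_k$ of its remaining mass. With $R_k=\prod_{j<k}(1-V_j)$, block $k$ contributes $R_k(\nu_k-\nu_{k-1})$ and gate $k$ contributes $R_kV_k\{1-\nu_k(\Theta)\}\delta_{\zeta_k}$. The choice

$$
V_k=w_{g,k}\Big/\sum_{j\ge k}w_{g,j},\qquad\text{with }0/0=1,
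$$

gives $R_k=\sum_{j\ge k}w_{g,j}$ and $R_kV_k=w_{g,k}$. The resulting measure is (6).

The subset sums of $\{2^i:-J\le i<J\}$ are all the multiples of $2^{-J}$ in $[0,2^J)$. Hence a suitable subset of the sticks of a gate removes any required fraction in $[0,1]$ up to an error $2^{-J}\le\delta$. Fix such a subset for each $g$ and $k$.

Let $B$ be the event on which:

- $v_1\in[\delta,2\delta]$, $|\mu_1|\le1$ and $\sigma_1\in[2\bar\sigma,3\bar\sigma]$;
- for $2\le j\le T$, we have $|v_j-v_j^*|\le\delta$, and both coordinates of $\theta_j$ are within $\delta\sigma_j^*$ of their targets;
- among the first $T$ sticks, each group keeps exactly the initial stick, the blocks, and its chosen subsets of the gates.

Each group has at most $2JK$ prescribed zeros. By (B) and (T1),

$$
-\log\Pi(B)\le CTL^2\underline\sigma^{-\kappa}+C_0G(2JK+1)L\lesssim(m+K)\underline\sigma^{-\kappa}+GK.
$$

On $B$, the stability facts give $\|f_g-f_g^*\|_1\le CT\delta\le1/N$. The initial stick ensures $f_g\ge c\delta\psi$, so that $f^0_g/f_g\le C/\delta$. The inequality $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$ now yields

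$$
\mathrm{KL}(f^0_g,f_g)\le CL\,h^2(f^0_g,f_g)\le CL\{h^2(f^0_g,f^*_g)+1/N\}.
$$

Multiplying by $n_g$ and summing proves (5). ∎

### A.2 Two auxiliary lemmas

Write $\|u\|_\psi^2=\int u^2\psi$ and $\varphi_t=\phi_{(0,t)}$, and let $\mathcal K_t$ be convolution with $\varphi_t$. Fix an integer $q>\beta/2$. For $0<t\le1$, define

$$
\mathcal R_t=(I-\mathcal K_t^2)^q,\qquad \mathcal S_t=\mathcal K_t\sum_{j=0}^{q-1}(I-\mathcal K_t^2)^j,\qquad
\mathcal A_tu=\sum_{|x_i|\le L}(\mathcal S_tu)(x_i)\,b_i,
$$

where $x_i=it/L$ and $b_i(y)=(t/L)\varphi_t(y-x_i)$ for $i\in\mathbb Z$. The operator $\mathcal S_t$ is a version of the iterated bias correction of Kruijer et al. (2010). The sum defining $\mathcal A_t$ has at most $3L^2/t$ terms. For each of them, $\psi b_i$ is a positive combination of a bounded number of Gaussian densities with $|\mu|\le L$ and $ct\le\sigma\le\bar\sigma$.

**Lemma A.1.** *The operators $\mathcal R_t$ and $\mathcal S_t$ are bounded for $\|\cdot\|_\infty$ and $\|\cdot\|_\beta$, uniformly in $t$, and*

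$$
\|\mathcal R_tu\|_\infty\le Ct^\beta\|u\|_\beta,\qquad\|\mathcal S_tu-u\|_\infty\le Ct^{\min(\beta,1)}\|u\|_\beta.
$$

*Moreover, $\|\mathcal A_tu-(u-\mathcal R_tu)\|_\psi$ is negligible, uniformly over $t\le1$ and $\|u\|_\infty\le1$.*

*Proof.* Both operators are convolutions with fixed finite signed measures, rescaled by $t$, that have moments of all orders. The operator $\mathcal R_t$ annihilates polynomials of degree less than $2q$, and $\mathcal S_t-I$ annihilates constants. The first assertions follow from Taylor's formula.

Write $\mathcal S_tu=\mathcal K_t\tilde u$, where $\|\tilde u\|_\infty\le C$ and $\mathcal K_t^2\tilde u=u-\mathcal R_tu$. Then

$$
\sum_{i\in\mathbb Z}(\mathcal S_tu)(x_i)b_i(y)=\int\tilde u(z)\,\varphi_{\sqrt2t}(y-z)\sum_{i\in\mathbb Z}\frac tL\,\varphi_{t/\sqrt2}\Big(x_i-\frac{y+z}2\Big)dz.
$$

By Poisson summation, the inner sum is $1+O(e^{-\pi^2L^2})$, and $\sum_ib_i\le2$. The terms with $|x_i|>L$ contribute a negligible amount when $|y|\le L/2$, and a bounded amount everywhere. Since $\int_{|y|>L/2}\psi$ is negligible, the last assertion follows. ∎

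The second lemma replaces a low-rank approximation by one whose factors have small entries. It spreads the entries by a random rotation, a device familiar from Ailon and Chazelle (2009).

**Lemma A.2.** *Let $a$ be a matrix with rows $a_1,\dots,a_G$, at most $N^2$ columns, and entries bounded by $\eta$ in absolute value. Let $a'$ be a matrix of the same size and of rank at most $r$, and let $\|\cdot\|$ be a Euclidean seminorm on the rows. There is a matrix $\hat a=\Xi E$, with inner dimension $R\le2Lr$, such that*

$$
|\Xi_{g,k}|\le C\sqrt L,\qquad\sum_{k=1}^R\max_i|E_{k,i}|\le CL^{3/2}\sqrt r\,\eta,\qquad\sum_gn_g\|a_g-\hat a_g\|^2\le2L\sum_gn_g\|a_g-a'_g\|^2.
$$

*Proof.* We treat the rows in rounds. Let $S$ be the set of rows not yet treated, with probability weights proportional to $n_g$. The columns of $a'$, restricted to $S$, span a space of dimension $r'\le r$. Project the restricted columns of $a$ orthogonally onto this space. The projection minimizes the weighted squared error among matrices with columns in this space, so its error is at most $\sum_gn_g\|a_g-a_g'\|^2$. If $r'=0$, the projection is zero and we stop.

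Otherwise, in an orthonormal basis, the projected entries are $\langle\xi_g,e_i\rangle$ with $\xi_g,e_i\in\mathbb R^{r'}$. Bessel's inequality gives $|e_i|\le\eta$. The weighted mean of $|\xi_g|^2$ is $r'$, so the rows with $|\xi_g|^2\le2r'$ carry at least half of the weight of $S$. These rows are treated in the current round.

After a uniformly random rotation, a given coordinate of a unit vector in $\mathbb R^{r'}$ exceeds $x/\sqrt{r'}$ in absolute value with probability at most $2e^{-x^2/2}$. By a union bound, we may therefore choose the basis so that the coordinates of the treated $\xi_g$ are bounded by $C\sqrt L$, and those of all the $e_i$ by $C\eta\sqrt{L/r'}$.

The total sample size of the untreated rows at least halves in each round, so there are at most $2L$ rounds. Concatenate the factors, giving each row zero scores outside its own round. ∎

### A.3 Proof of Proposition 2

Write $f_g^0=\psi u_g$. If $\tilde f\ge0$ has positive finite integral and $f^*=\tilde f/\int\tilde f$, then

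$$
h(f^0_g,f^*)\le2\big\|\sqrt{f^0_g}-\sqrt{\tilde f}\big\|_2\le2\sqrt H\,\|u_g-\tilde f/\psi\|_\psi. \tag{A1}
$$

It is therefore enough to construct nonnegative combinations of the densities $\phi*Q_k$.

*Step 1: a coarse dictionary.* For $1\le M_0\le N$, put $t_0=L^{-1-4/\beta}/M_0$. By Lemma A.1, the coefficients of $\mathcal A_{t_0}u_g$ are at least $3/(4H)$. So $\psi\mathcal A_{t_0}u_g$ is a positive combination of $K\lesssim M_0$ Gaussian densities that do not depend on $g$. These form a nested dictionary with all $\nu_k=0$. By Lemma A.1 and (A1), the right-hand side of (5) is then

$$
\lesssim NM_0^{-2\beta}+M_0^{1+\kappa}+GM_0. \tag{A2}
$$

The choice $M_0=\min\{(N/G)^{1/(2\beta+1)},N^{1/(2\beta+1+\kappa)}\}$ gives $N\varepsilon^2_{\rm sep}$.

Now fix $r\le G$ and put $M_1=(N/r)^{1/(2\beta+1+\kappa)}$. If $M_1<r^{3/(2\beta)}$, then (A2) with $M_0=M_1$ gives the bound required by (4) for this $r$. In the remaining case we take $M_0=r^{3/(2\beta)}\le M_1$ and $t_1=L^{-1-4/\beta}/M_1$. From here on, $x_i$ and $b_i$ refer to the scale $t_1$, with $|x_i|\le L$.

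*Step 2: factorizing the details.* Let $a_{g,i}=(\mathcal S_{t_1}\mathcal R_{t_0}u_g)(x_i)$, so that $|a_{g,i}|\le Ct_0^\beta$. Equip the rows with the seminorm $\|a_g\|=\|\sum_ia_{g,i}b_i\|_\psi$.

By the singular value decomposition, there is a projection $P$ of rank $r$ on $\mathbb R^G$, orthogonal for the weights $n_g/N$, such that

$$
\Delta(y)=\frac1N\sum_gn_g\big\{(I-P)u(y)\big\}_g^2
$$

satisfies $\int\Delta\psi=\Lambda_r$. Here $u=(u_1,\dots,u_G)$. Also $\Delta\le H^2$.

For $s\le C/L$, the density $\mathcal K_s\psi$ is at most $C\psi$ on $[-L,L]$ and has negligible mass outside. By Jensen's inequality,

$$
\frac1N\sum_gn_g\big\|\mathcal K_s\{(I-P)u\}_g\big\|_\psi^2\le\int\Delta\,\mathcal K_s\psi\le C\Lambda_r+1/N.
$$

Up to a negligible error, $\sum_ia_{g,i}b_i$ equals $(I-\mathcal R_{t_1})\mathcal R_{t_0}u_g$. This operator commutes with $P$. It is a combination, with fixed coefficients, of operators $\mathcal K_s$ with $0\le s\le C/L$, where $\mathcal K_0=I$. Hence $a'=Pa$ satisfies $N^{-1}\sum_gn_g\|a_g-a'_g\|^2\le C(\Lambda_r+1/N)$.

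Apply Lemma A.2, and set $e_k=\sum_iE_{k,i}b_i$ and $\hat u_g=\mathcal A_{t_0}u_g+\sum_k\Xi_{g,k}e_k$. Up to a negligible error,

$$
u_g-\hat u_g=\mathcal R_{t_1}\mathcal R_{t_0}u_g+\sum_i(a_{g,i}-\hat a_{g,i})b_i.
$$

Therefore

$$
\frac1N\sum_gn_g\|u_g-\hat u_g\|_\psi^2\lesssim\Lambda_r+M_1^{-2\beta}+1/N. \tag{A3}
$$

*Step 3: nesting the factors.* Choose $A=CrL^{3/2}$ so that $\sum_k|\Xi_{g,k}|\le A/(4H)$ for all $g$. Let $D_1,\dots,D_{2R}$ list the functions $\pm Ae_k$. Separating the positive and negative scores gives

$$
\sum_k\Xi_{g,k}e_k=\sum_kw_{g,k}D_k,\qquad w_{g,k}\ge0,\qquad\sum_kw_{g,k}\le\frac1{4H}.
$$

Let $\rho_k$ be the largest absolute coefficient of $D_k$ in terms of the $b_i$, with $D_0=0$ and $\rho_0=0$. By Lemma A.2 and the choice of $t_0$,

$$
\sum_k\rho_k\le CL^3r^{3/2}t_0^\beta\le C/L.
$$

Put $c_k=\sum_{j=1}^k(\rho_{j-1}+\rho_j)\le C/L$. Every coefficient of $D_k+c_k\sum_ib_i$ is nonnegative and nondecreasing in $k$. Consequently,

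$$
\psi\Big(D_k+c_k\sum_ib_i\Big)=\phi*\nu_k
$$

for finitely supported measures $\nu_1\le\dots\le\nu_{2R}$ of mass at most $C/L\le1$. Define $z_g=\sum_kw_{g,k}\{c_k+1-\nu_k(\Theta)\}$, which is at most $1/(2H)$, and

$$
\tilde f_g=\psi\,\mathcal A_{t_0}(u_g-z_g)+\sum_kw_{g,k}\big[\phi*\nu_k+\{1-\nu_k(\Theta)\}\psi\big].
$$

Both $\mathcal A_{t_0}1$ and $\sum_ib_i=\mathcal A_{t_1}1$ equal one up to negligible errors in $\|\cdot\|_\psi$. So $\|\tilde f_g/\psi-\hat u_g\|_\psi$ is negligible. The coefficients of $\mathcal A_{t_0}(u_g-z_g)$ are at least $1/(4H)$.

Thus $\tilde f_g$ is a nonnegative combination of the densities of the following nested dictionary. First come the coarse Gaussians of Step 1, with $\nu=0$. Then each $\nu_k$ appears once for every component of $\psi$, with $\zeta$ equal to the parameter of that component. This dictionary has $K\lesssim M_0+r$, $m\lesssim rM_1\le N$ and $\underline\sigma=ct_1$. By (A1) and (A3), the right-hand side of (5) is

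$$
\lesssim N\Lambda_r+NM_1^{-2\beta}+rM_1^{1+\kappa}+G(M_0+r)\lesssim N\Big\{\Lambda_r+\Big(\frac rN\Big)^{\frac{2\beta}{2\beta+1+\kappa}}\Big\}+Gr^\gamma.
$$

Minimizing over $r$ completes the proof. ∎

## B Proofs of the results in Section 4

Let $\mathcal L=\prod_{i,g}(f_g/f^0_g)(y_{i,g})$ and $\mathcal D=\int\mathcal L\,d\Pi$. Restricting the integral to an event $B$ and using Jensen's inequality gives $-\mathbb E_0\log\mathcal D\le\Gamma$. By Propositions 1 and 2, there is a constant $C_1>0$ such that

$$
-\mathbb E_0\log\mathcal D\le\Gamma\le\bar\Gamma:=L^{C_1}N\varepsilon^2. \tag{B1}
$$

By (4), $\bar\Gamma\ge G$.

### B.1 Proof of Theorem 1

We combine a stick-breaking sieve, as in Shen et al. (2013), with the square-root summability argument of Walker et al. (2007) and Ghosal and van der Vaart (2007). Since $\mathbb E_0\log_+\mathcal D\le\mathbb E_0\mathcal D=1$, (B1) and Markov's inequality give

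$$
\Pr\nolimits_0(\mathcal D<e^{-L\bar\Gamma})\le2/L. \tag{B2}
$$

Put $T=2\lceil L^2\bar\Gamma\rceil$. If $T>N$, the theorem holds for large $C$ simply because $d^2\le2$. Assume then that $T\le N$.

Let $\mathcal G$ be the event that the array $(\ell_{j,g})_{j\le T,\,g\le G}$ has at most $T/2$ zeros in total, and that every group has remaining mass at most $\delta$ after $T$ sticks. By (T2), the first requirement fails with probability at most $C_0^G(2/3)^{T/2}$. When it holds, each group keeps at least $T/2$ sticks. The variables $-\log(1-v_j)$ are exponential with rate $\alpha$, so a given group then violates the second requirement with probability at most

$$
\frac{\{\alpha\log(1/\delta)\}^{T/2}}{(T/2)!}\le e^{-T/2}.
$$

As $G\le T/L^2$, we obtain $\Pi(\mathcal G^c)\le e^{-T/10}$.

Partition $\Theta$ into the boxes $\{2^j\le\sigma<2^{j+1},\ k2^j\le\mu<(k+1)2^j\}$, for $j,k\in\mathbb Z$. The square roots of their $P_0$-probabilities are summable, by the moment condition in (B) and the Cauchy–Schwarz inequality with weights $(1+j^2)(1+k^2)$. Divide each box into $\delta^{-2}$ equal squares. The corresponding sum over all squares is at most $C/\delta$. Divide also $[0,1]$ into intervals of length $\delta$.

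Partition $\mathcal G$ into cells $A$ according to the squares containing $\theta_1,\dots,\theta_T$, the intervals containing $v_1,\dots,v_T$, and the thinning array. There are at most $(GT+1)^{T/2}$ possible arrays, so

$$
\sum_A\sqrt{\Pi(A)}\le e^{CTL}.
$$

By the stability facts, each $f_g$ varies within a cell by at most $1/N$ in $L_1$.

Suppose that a cell $A$ contains a point $f'_{1:G}$ with $Nd^2(f'_{1:G},f^0_{1:G})>TL^2$. Every average $\bar f$ of the densities $f_g$ over $A$ satisfies $h^2(\bar f,f^0_g)\ge h^2(f'_g,f^0_g)/2-1/N$. The ratio $\int_A\mathcal L\,d\Pi/\Pi(A)$ is a product of predictive likelihood ratios, and each predictive density is such an average. Taking conditional expectations one observation at a time, and using $\int\sqrt{\bar ff^0_g}\le e^{-h^2(\bar f,f_g^0)/2}$, gives

$$
\mathbb E_0\Big(\int_A\mathcal L\,d\Pi\Big)^{1/2}\le\sqrt{\Pi(A)}\;e^{1/2-TL^2/4}.
$$

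A probability is at most its square root. Together with (B2), this shows that

$$
\mathbb E_0\,\Pi(Nd^2>TL^2\mid y_{1:G})\le\frac2L+e^{L\bar\Gamma-T/10}+e^{L\bar\Gamma/2+CTL+1/2-TL^2/4}\le\frac CL.
$$

Finally, $TL^2\le L^{C_1+5}N\varepsilon^2$. ∎

### B.2 Proof of Corollary 1

These are the standard consequences of (B1) found in Barron (1999) and Zhang (2006). By the chain rule, $\sum_{i,g}\mathbb E_0\,\mathrm{KL}(f_g^0,\hat f_{i,g})=-\mathbb E_0\log\mathcal D$, which proves (i).

For (ii), put $U=-\log\mathbb E_0\mathcal L^t$. The inequality $x^ty^{1-t}\le tx+(1-t)y-\min(t,1-t)(\sqrt x-\sqrt y)^2$ gives $U\ge\min(t,1-t)Nd^2$. By Jensen's inequality,

$$
\mathbb E_0\int U\,d\Pi_t(\cdot\mid y_{1:G})\le\mathbb E_0\log\int e^U\mathcal L^t\,d\Pi-\mathbb E_0\log\int\mathcal L^t\,d\Pi.
$$

The first term is at most zero. The second, with its sign, is at most $\Gamma$, by the argument used for (B1). ∎

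### B.3 Proof of Proposition 3

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. If laws indexed by $\{0,1\}^m$ have Kullback–Leibler divergence at most $1/2$ between neighbours, then every estimator of the index has maximal expected Hamming error at least $m/4$.

Let $\chi\ne0$ be a smooth function with compact support in $(0,1)$ and integral zero. Split the groups into $J$ classes whose sizes differ by at most one, and let $j(g)$ be the class of group $g$. For $\omega\in\{0,1\}^{J\times K}$, set

$$
f_g^0(y)=\psi(y)+a\sum_{k=1}^K\omega_{j(g),k}\,\chi(Ky-k+1),\qquad a^2=c\min\{K^{-2\beta},JK/N\}.
$$

For small $c$ these densities lie in $\mathcal F$. They span at most $\min(J,K+1)$ dimensions. Neighbouring indices give laws at divergence at most $CNa^2/(JK)\le1/2$. The loss $d^2$ is additive over classes and intervals, and changing $\omega_{j,k}$ changes the corresponding part of the truth by a squared distance of at least $ca^2/(JK)$. The minimax risk is therefore at least $ca^2$.

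The choice $J=r$, $K=\lceil(N/r)^{1/(2\beta+1)}\rceil$ gives the lower bound $c(r/N)^{2\beta/(2\beta+1)}$. The choice $J=G$, $K=\min\{r-1,\lfloor n^{1/(2\beta+1)}\rfloor\}$ gives $c\min\{r/n,n^{-2\beta/(2\beta+1)}\}$. Averaging the two bounds proves the claim. ∎

## C Proofs of the results in Section 5

### C.1 A comparison lemma

Lower bounds on contraction rates are usually obtained by comparing the prior mass of a small ball with that of a Kullback–Leibler neighbourhood (Castillo, 2008). Under an arbitrary hyperprior we have no control on such neighbourhoods. The next lemma works with Hellinger distances alone. Its proof uses a second sample and a posterior that is symmetric in the two samples, an idea borrowed from the exchangeable priors of Catoni (2007).

**Lemma C.1.** *Let $y=(y_1,\dots,y_n)$ be an independent sample from $f^0$, and let $\Pi$ be any prior on a parameter $\vartheta$ indexing positive densities $f_\vartheta$. Let $\eta^2\le1/10$. Let $\mathcal T$ be an injective Borel map on a Borel set $A$ such that, for $\vartheta\in A$,*

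$$
h(f_\vartheta,f^0)\le\eta,\qquad h(f_{\mathcal T\vartheta},f_\vartheta)\le\eta,\qquad f_{\mathcal T\vartheta}\ge f_\vartheta/2.
$$

*If $\Pi(\mathcal TE)\ge J\,\Pi(E)$ for all Borel $E\subset A$, then*

$$
\mathbb E_0\Pi(A\mid y)\le e^{-n\eta^2}+J^{-1}e^{64n\eta^2}\,\mathbb E_0\Pi(\mathcal TA\mid y).
$$

*Proof.* Put $u=u_\vartheta=\log\min(f_{\mathcal T\vartheta}/f_\vartheta,2)$ for $\vartheta\in A$, and $u=0$ otherwise. Let $w=(u-u^2)/8$, so that $|w|\le|u|/4\le1/4$. Let $y'$ be an independent copy of $y$, and define

$$
Z=\prod_{i=1}^n\{1+w(y'_i)-w(y_i)\}.
$$

The law of $(y,y')$ and the posterior $\Pi(\cdot\mid y,y')$ are invariant under the swaps $y_i\leftrightarrow y_i'$. The average of $Z$ over the $2^n$ swaps is one. Hence $\mathbb E_0\int Z\,\Pi(d\vartheta\mid y,y')=1$.

Write $F_\vartheta$ and $F^0$ for the joint densities of $n$ observations, and $m(y'\mid y)$ for the predictive density. Then $\Pi(d\vartheta\mid y,y')=\Pi(d\vartheta\mid y)F_\vartheta(y')/m(y'\mid y)$. The Cauchy–Schwarz inequality, applied to the factors $\sqrt{ZF_\vartheta F^0/m}$ and $\sqrt m$, gives

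$$
\mathbb E_0\int\Pi(d\vartheta\mid y)\int\sqrt{Z\,F_\vartheta(y')F^0(y')}\,dy'\le1. \tag{C1}
$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$
\sqrt Z\ge\prod_{i=1}^n\exp\{-u(y_i)/16+u(y'_i)/16-u(y_i')^2/8\}.
$$

For $x\ge1/2$ we have $\log^2\min(x,2)\le8(\sqrt x-1)^2$ and $\log\min(x,2)\ge x-1-6(\sqrt x-1)^2$. So, for $\vartheta\in A$, $\int u^2f_\vartheta\le8\eta^2$ and $\int uf_\vartheta\ge-6\eta^2$. By Cauchy–Schwarz, replacing $f_\vartheta$ by $\sqrt{f_\vartheta f^0}$ changes either integral by at most $\sqrt8\,\eta^2$. Thus

$$
\int e^{u/16-u^2/8}\sqrt{f_\vartheta f^0}\ge1-\Big(\frac12+\frac9{16}+\frac{11}8\Big)\eta^2\ge e^{-3\eta^2}.
$$

Inserting these bounds in (C1) gives

$$
\mathbb E_0\int_A\exp\Big\{-\frac1{16}\sum_iu(y_i)\Big\}\Pi(d\vartheta\mid y)\le e^{3n\eta^2}.
$$

By Markov's inequality, the part of $A$ on which $\sum_iu(y_i)<-64n\eta^2$ has expected posterior mass at most $e^{-n\eta^2}$. On the rest of $A$ we have $F_\vartheta(y)\le e^{64n\eta^2}F_{\mathcal T\vartheta}(y)$. The result follows because $\int_AF_{\mathcal T\vartheta}(y)\,d\Pi\le J^{-1}\int_{\mathcal TA}F_\vartheta(y)\,d\Pi$. ∎

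### C.2 Proof of Theorem 2

In this proof $L=\log n$, negligible means $O(n^{-k})$ for every $k$, and constants depend only on $\beta$ and $c_*$. Set

$$
M=\big\lceil(nL^{-4\beta-7})^{1/(2\beta+1)}\big\rceil,\qquad\eta=M^{-\beta}L^{-2\beta-4},\qquad\epsilon=\eta/L.
$$

Then $n\eta^2\sim M/L$, and $\epsilon/2\ge n^{-\beta/(2\beta+1)}L^{-5}$ for large $n$. It suffices to show that $\mathbb E_0\Pi(d\le\epsilon/2\mid y_{1:G})\to0$ uniformly.

We use repeatedly that, under a DP, the masses of the cells of a finite partition have a Dirichlet distribution and are independent of the normalized restrictions to the cells.

*Step 1: reduction to one group.* Let $D=\{f^+>f^-\}$, $4c_0=\int_D(f^+-f^-)$ and $\xi(\theta)=\int_D\phi_\theta$. Define

$$
A_g=\Big\{h(f_g,f_g^0)\le\epsilon,\quad\Big|\int\xi\,dp_0-\int_Df^0_g\Big|\ge2c_0\Big\}.
$$

For every $p_0$, the second inequality holds for at least half of the groups. If $d\le\epsilon/2$, the first fails for at most a quarter of them. Hence

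$$
\mathbb E_0\Pi(d\le\epsilon/2\mid y_{1:G})\le4\max_g\mathbb E_0\Pi(A_g\mid y_{1:G}).
$$

Fix $g$, condition on the other samples, and drop the index $g$. The conditioning changes only the law of $(\alpha,p_0)$, and the other samples are independent of sample $g$ under the truth. We are left with one sample $y$ from $f^0\in\{f^+,f^-\}$ and a parameter $\vartheta=(\alpha,p_0,p)$, where $p\mid\alpha,p_0\sim\mathrm{DP}(\alpha,p_0)$. We must show that $\mathbb E_0\Pi(A\mid y)\to0$ uniformly over the law of $(\alpha,p_0)$. Split $A$ into

$$
A'=A\cap\{\alpha>260\,n\eta/c_0\},\qquad A''=A\setminus A'.
$$

*Step 2: large concentration.* On $A$ we have $|\int\xi\,d(p-p_0)|\ge2c_0-\epsilon\ge c_0$. With $q=\lceil2/c_0\rceil$, the function $\xi$ exceeds $q^{-1}\sum_{i=1}^q\mathbb I\{\xi\ge i/q\}$ by an amount between $0$ and $1/q$. Therefore $p_0(B)-p(B)\ge c_0/2$ for one of the $2q$ sets $B$ given by these level sets and their complements.

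Fix such a set $B$, and consider the part of $A'$ on which this inequality holds. There, $0<p_0(B)<1$ almost surely. Let $\mathcal T$ multiply $p$ by $e^\eta$ on $B$ and renormalize. It shifts $x=\log\{p(B)/p(B^c)\}$ by $\eta$ and preserves the normalized restrictions.

Given $(\alpha,p_0)$, the density of $x$ is proportional to $e^{\alpha p_0(B)x}(1+e^x)^{-\alpha}$. Its logarithmic derivative is $\alpha\{p_0(B)-e^x/(1+e^x)\}$, which is at least $\alpha c_0/4$ along the shift. Also $e^{-\eta}\le f_{\mathcal T\vartheta}/f_\vartheta\le e^\eta$. So Lemma C.1 applies with $J=e^{65n\eta^2}$. Summing over $B$ gives

$$
\mathbb E_0\Pi(A'\mid y)\le4q\,e^{-n\eta^2}\longrightarrow0.
$$

*Step 3: an accurate mixture has many narrow kernels.* Put $s=1/(4ML)$. For $m=1,\dots,M$, put $x_m=m/M$ and

$$
\Theta_m=\{|\mu-x_m|\le sL,\ \sigma\le s\},\qquad I_m=\Big(x_m-\frac1{2M},\,x_m+\frac1{2M}\Big).
$$

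The cells $\Theta_m$ are disjoint, as are the intervals $I_m\subset(0,2)$. A kernel in $\Theta_m$ has negligible mass outside $I_m$.

Choose $\lambda=2^j\in[L/s,2L/s)$ and let $t_m(y)=\sin(\lambda y)\exp\{-(y-x_m)^2/(2s^2)\}$. A Gaussian integral gives

$$
\Big|\int t_m\phi_\theta\Big|\le\exp\Big\{-\frac{(\mu-x_m)^2+\lambda^2s^2\sigma^2}{2(s^2+\sigma^2)}\Big\}.
$$

This is at most $e^{-L^2/4}$ for $\theta\notin\Theta_m$. Hence $f=\phi*p$ satisfies $|\int t_mf|\le p(\Theta_m)+e^{-L^2/4}$.

The function $\psi(y)\exp\{-(y-x_m)^2/(2s^2)\}$ is Gaussian, with mass of order $s$ and standard deviation at least $s/2$. Expand the products of sines in $t_mf^0$. All the nonconstant terms have frequency at least $\lambda/2$ and summable coefficients, so their total integral is negligible. The constant term is $\pm c_*j^{-2}\lambda^{-\beta}/2$, which is of order $L^2\eta$. Thus $|\int t_mf^0|\ge3c_1L\eta/M$ for some $c_1>0$.

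Call $m$ *heavy* if $p(\Theta_m)\ge c_1L\eta/M$. Every other index satisfies $|\int t_m(f-f^0)|\ge c_1L\eta/M$. On $A$, since $\sum_m|t_m|\le2$,

$$
\sum_m\Big|\int t_m(f-f^0)\Big|\le2\|f-f^0\|_1\le4\epsilon.
$$

So all but at most $CM/L^2$ indices are heavy.

*Step 4: perturbing the narrow kernels.* Let $\varrho(x)=\min(x^2,|x|)$ and $b=c_2\eta$, where the small constant $c_2$ is chosen below. When $p(\Theta_m)>0$, let $k_m=\phi*p(\cdot\mid\Theta_m)$, and define $\tau_m>0$ by

$$
\int_{I_m}\varrho(\tau_mk_m)=b^2/M. \tag{C2}
$$

Since $x\le b+\varrho(x)/b$ for $x\ge0$, we have $\tau_m\le3b/M$.

For $S\subset\{1,\dots,M\}$, let $A_S$ be the part of $A''$ on which every $m\in S$ is heavy. On $A_S$ define

$$
\mathcal T_Sp=(1-\tau_S)\,p+\sum_{m\in S}\tau_m\,p(\cdot\mid\Theta_m),\qquad\tau_S=\sum_{m\in S}\tau_m\le3b,
$$

leaving $(\alpha,p_0)$ unchanged. This map preserves the normalized restrictions of $p$ to the cells $\Theta_m$ and to the complement $\Theta_0$ of their union. It therefore preserves the $k_m$ and $\tau_m$, and is injective.

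The new density is $f'=(1-\tau_S)f+\sum_{m\in S}\tau_mk_m\ge f/2$. Replacing $f$ by $f^0$ in this expression changes its square root by at most $\epsilon$ in $L_2$. Restricting each $k_m$ to $I_m$ has a negligible effect. Now $(\sqrt{a+x}-\sqrt a)^2\le\min\{x,x^2/(4a)\}$, and $f^0\ge c$ on $(0,2)$. So (C2) gives $h(f',f^0)\le2\epsilon+Cb$. We fix $c_2$ so small that $h(f',f)\le\eta$ for large $n$.

Next, condition on $(\alpha,p_0)$ and the normalized restrictions, and discard the cells of $p_0$-measure zero. The masses $\omega_m=p(\Theta_m)$ are Dirichlet with parameters $a_m=\alpha p_0(\Theta_m)$. The map $\mathcal T_S$ acts on them affinely, with linear part $1-\tau_S$. It sends $\omega_m$ to $(1-\tau_S)z_m\omega_m$, where $z_m=1$ for $m\notin S$ and, by heaviness, $1\le z_m\le1+C/L$ for $m\in S$. The ratio of Dirichlet densities, multiplied by the Jacobian, is

$$
(1-\tau_S)^{\alpha-1}\prod_mz_m^{a_m-1}\ge(1-3b)^\alpha(1+C/L)^{-M}\ge e^{-Cn\eta^2}.
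$$

Here we used $\alpha\le Cn\eta$ and $M/L\le Cn\eta^2$. Lemma C.1 gives

$$
\mathbb E_0\Pi(A_S\mid y)\le e^{-n\eta^2}+e^{Cn\eta^2}\,\mathbb E_0\Pi(\mathcal T_SA_S\mid y). \tag{C3}
$$

*Step 5: the images have little overlap.* Suppose that $\mathcal T_Sp=\mathcal T_{S'}\tilde p$ for points of $A_S$ and $A_{S'}$ with mixture densities $f$ and $\tilde f$. The $k_m$ and $\tau_m$ are determined by the common image, so

$$
\sum_{m\in S}\tau_mk_m-\sum_{m\in S'}\tau_mk_m=(\tau_S-\tau_{S'})f^0+(1-\tau_{S'})(\tilde f-f^0)-(1-\tau_S)(f-f^0). \tag{C4}
$$

The left-hand side has negligible integral over $(-\infty,0)$. Hence $|\tau_S-\tau_{S'}|\le C\epsilon$.

We have $\varrho(x+x')\le4\{\varrho(x)+\varrho(x')\}$. Since $f^0$ is bounded, also $\int\varrho(f-f^0)\le Ch^2(f,f^0)$, and likewise for $\tilde f$. So applying $\varrho$ to the right-hand side of (C4) and integrating gives at most $C\epsilon^2$. For $m\in S\triangle S'$, the left-hand side equals $\pm\tau_mk_m$ on $I_m$, up to terms of negligible integral. By (C2),

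$$
|S\triangle S'|\le CM\epsilon^2/b^2\le CM/L^2.
$$

A Hamming ball of this radius has $e^{o(M)}$ elements. Thus each parameter value lies in at most $e^{o(M)}$ of the sets $\mathcal T_SA_S$.

By Step 3, each point of $A''$ lies in at least $2^{M-CM/L^2}$ of the sets $A_S$. Summing (C3) over $S$ therefore gives

$$
\mathbb E_0\Pi(A''\mid y)\le2^{CM/L^2}\big\{e^{-n\eta^2}+2^{-M}e^{Cn\eta^2+o(M)}\big\}.
$$

Since $n\eta^2\sim M/L$, the right-hand side tends to zero. None of the bounds depends on $G$ or on the hyperprior, and the proof is complete. ∎
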